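# Metric Labeling by Minimum Cuts: A Short Proof of a Deterministic Logarithmic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the metric labeling problem, each of $n$ objects must receive one of $k$ labels. We pay for each individual choice, and for the distance between the labels of related objects. Kleinberg and Tardos gave a deterministic polynomial-time $O(\log k\log\log k)$-approximation algorithm, and better tree embeddings later improved the ratio to $O(\log k)$. Their proof embeds the labels in a random tree, rounds a linear program recursively along the tree, and then derandomizes both steps.

We give a short, self-contained proof of the deterministic $O(\log k)$ bound, for arbitrary metrics, nonnegative assignment costs, and nonnegatively weighted graphs. The algorithm keeps one labeling for each ball of the metric, and improves it by copying pieces of the labelings of smaller balls. It builds no tree, solves no linear programming relaxation, and has nothing to derandomize. The analysis combines one telescoping sum with the random-order argument of Fakcharoenphol, Rao, and Talwar, which we prove in the form we need. The only result used without proof is that a minimum $s$–$t$ cut can be found in polynomial time.

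Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

Additional Key Words and Phrases: Approximation algorithms, local search, metric labeling, minimum cuts

## 1. *Introduction*

1.1. LABELING RELATED OBJECTS. Many classification tasks supply two kinds of evidence: what each object looks like on its own, and which objects ought to be classified alike. In stereo vision, for example, we want a depth for every pixel of an image. Comparing two photographs suggests some plausible depths for each pixel, and the continuity of surfaces suggests that adjacent pixels usually have nearby depths. Kleinberg and Tardos [2002] formulated *metric labeling* as a general model of such tasks.

1.2. THE METRIC LABELING PROBLEM. An instance consists of the following data, in which all numbers are rational and written in binary.

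—A set $P$ of $n$ objects, and an undirected graph $(P,E)$ with edge weights $w_e\ge 0$.

—A set $L$ of $k$ labels, with a metric $d$.

—A cost $c(p,a)\ge 0$ for giving label $a$ to object $p$.

A *labeling* $f:P\to L$ has *assignment cost* and *separation cost*

$$A(f)=\sum_{p\in P}c(p,f(p)),\qquad W(f)=\sum_{e=(p,q)\in E}w_e\,d(f(p),f(q)).$$

The goal is to minimize $Q(f)=A(f)+W(f)$. We write $Q^*$ for the minimum.

1.3. RELATED WORK. The main theorem of Kleinberg and Tardos [2002] is a polynomial-time $O(\log k\log\log k)$-approximation, first randomized (their Theorem 4.8) and then deterministic (their Theorem 5.5). The ratio comes from the tree embeddings of Bartal [1998]. It becomes $O(\log k)$ with the embeddings of Fakcharoenphol et al. [2004].

Chekuri et al. [2005] gave a linear programming relaxation for general metrics, whose rounding again uses trees. Its integrality gap is $\Omega(\log k)$ [Karloff et al. 2006], and the Unique Games Conjecture turns this gap into a matching hardness result [Manokaran et al. 2008]. Chen and Zhu [2026] summarize the current bounds.

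1.4. THE PRESENT WORK: SUMMARY OF RESULTS. We prove that metric labeling has a deterministic polynomial-time $216H_k$-approximation algorithm, where $H_k=1+\frac12+\dots+\frac1k\le 1+\ln k$ (Theorem 5.1). This implies both forms of the Kleinberg–Tardos theorem.

The order of the ratio is already known; our contribution is the algorithm and its short proof. We have not optimized the constant or the running time. We also do not reprove the separate polynomial-time 2-approximation that Kleinberg and Tardos give for the uniform metric.

1.5. THE PRESENT WORK: BALLS, CUTS, AND CHAINS. The earlier proofs of the deterministic theorem that we know have three parts: a random tree embedding, a constant-factor algorithm on the resulting trees, and a derandomization. The last part must cover the choice of tree [Charikar et al. 1998], and also the rounding if a linear program is used.

Our algorithm never chooses a tree. A metric on $k$ points has at most $k^2$ balls, so we can afford to compute a labeling for each of them. On termination, the labelings of every two nested balls satisfy a simple inequality. We sum these inequalities along chains of balls that descend from $L$ to the labels of an optimal solution, and all intermediate labelings cancel.

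This sum takes the place of the inductive analysis on trees. It is valid for *every* choice of chains, so good chains need only exist, and no derandomization is required. From the embedding theorem we retain only the calculation in Lemmas 4.2 and 4.3.

## 2. *Connections to Other Algorithms*

This section records where the ideas come from. The proofs do not depend on it.

2.1. LOCAL SEARCH WITH CUTS. Boykov et al. [2001] introduced *expansion moves*, which use a minimum cut to give one label to a set of objects. Their analysis adds up local optimality conditions over the classes of an optimal labeling. Gupta and Tardos [2000] averaged such conditions over a random partition of the labels, in the case of truncated linear metrics. Copying part of one labeling into another is known as a *fusion move* [Lempitsky et al. 2010]. Accepting only substantial improvements is a standard way to bound the running time of local search; see Orlin et al. [2004].

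The closest earlier work is that of Kumar and Koller [2009]. They compute a labeling at each node of a hierarchically well-separated tree by combining the labelings of its children with minimum cuts. They reach $O(\log k)$ for general metrics by first constructing a mixture of trees. Delong et al. [2012] and Kumar and Dokania [2016] study related algorithms on a given hierarchy of labels. We borrow this bottom-up scheme, but run it on the inclusion order of all balls.

2.2. RANDOM DECOMPOSITIONS. Clustering by a random order and a random radius is due to Calinescu et al. [2005]. Fakcharoenphol et al. [2004] showed that its losses over all scales add up to a single harmonic sum. Lemmas 4.2 and 4.3 are their argument, adapted to produce nested balls.

Umboh [2015] used tree embeddings solely in the analysis of deterministic algorithms for online network design. Solving a subproblem for every region in a small family, so that a good hierarchy need only exist, is familiar from geometric approximation [Mitchell 1999].

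## 3. *Combining Labelings by Minimum Cuts*

We divide the cost of a labeling among the objects, splitting the cost of each edge equally between its ends. The *share* of object $p$ under $f$ is

$$h(f,p)=c(p,f(p))+\frac12\sum_{e=(p,q)\in E}w_e\,d(f(p),f(q)),$$

where the sum is over the edges at $p$. For $S\subseteq P$, let $h(f,S)=\sum_{p\in S}h(f,p)$, so that $h(f,P)=Q(f)$. Let $w(\partial S)$ be the total weight of the edges with exactly one end in $S$. Let $\Delta(B)$ be the diameter of a set $B\subseteq L$.

LEMMA 3.1. *Let $f$ and $f'$ be labelings with values in $B\subseteq L$. For $S\subseteq P$, the labeling that equals $f'$ on $S$ and $f$ elsewhere costs at most*

$$M(S)=h(f,P\setminus S)+h(f',S)+\Delta(B)\,w(\partial S).$$

*A set $S$ minimizing $M(S)$ can be found by one minimum cut computation.*

PROOF. The first two terms cover all assignment costs of the new labeling, and the cost of every edge with both ends in $S$ or both ends outside $S$. Each remaining edge $e$ costs at most $\Delta(B)w_e$.

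To minimize $M$, give each $e\in E$ capacity $\Delta(B)w_e$. Join each object $p$ to a source $s$ with capacity $h(f,p)$, and to a sink $t$ with capacity $h(f',p)$. The cut with source side $S\cup\{s\}$ has capacity $M(S)$. □

A *ball* is a set of the form $B(a,r)=\{x\in L:d(a,x)\le r\}$, with $a\in L$ and $r\ge0$. The balls with a given center are nested, so there are at most $k^2$ distinct balls. They include $L$ and all singletons.

The algorithm has a parameter $\varepsilon>0$. It treats the balls in order of nondecreasing cardinality, and computes a labeling $f_B:P\to B$ for each ball $B$ as follows.

(i) Start with a labeling $f_B$ that gives every object the same label from $B$.

(ii) While some ball $B'\subsetneq B$ and some set $S\subseteq P$ violate

$$h(f_B,S)-h(f_{B'},S)\le \Delta(B)\,w(\partial S)+\varepsilon, \tag{1}$$

overwrite $f_B$ on $S$ with $f_{B'}$.

The output is $f_L$.

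LEMMA 3.2. *If all assignment costs are at most $U$, the algorithm stops after at most $k^4(1+nU/\varepsilon)$ minimum cut computations. Inequality* (1) *then holds for all balls $B'\subsetneq B$ and all $S\subseteq P$.*

PROOF. Apply Lemma 3.1 with $f=f_B$ and $f'=f_{B'}$, both of which take values in $B$. A set $S$ violates (1) exactly when $M(S)<Q(f_B)-\varepsilon$. Thus at most $k^2$ minimum cuts find a violation or show that there is none, and each overwrite lowers $Q(f_B)$ by more than $\varepsilon$.

The initial labeling has no separation cost, so it costs at most $nU$. Each of the at most $k^2$ balls therefore needs at most $nU/\varepsilon$ overwrites. When $B$ is finished, (1) holds for all $B'$ and $S$, and neither $f_B$ nor $f_{B'}$ changes again. □

3.1. AN EXAMPLE: THE UNIFORM METRIC. Suppose that $k\ge2$ and that all distinct labels are at distance 1. The only balls are then $L$ and the singletons. Given any labeling $g$, apply (1) with $B=L$, $B'=\{a\}$, and $S=g^{-1}(a)$, and sum over $a$. Each edge separated by $g$ is counted twice, so

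$$Q(f_L)-A(g)\le 2W(g)+k\varepsilon .$$

This is essentially the argument of Boykov et al. [2001]. For a general metric, we pass from $L$ to $\{a\}$ in several steps.

## 4. *The Metric Labeling Problem*

A *chain to $a$* is a sequence of balls $L=B_0\supsetneq B_1\supsetneq\dots\supsetneq B_m=\{a\}$. Its *steps* are the pairs $(B_{j-1},B_j)$, of which there are fewer than $k$. The *length* of a step $(B,B')$ is $\Delta(B)$. For two chains $\gamma$ and $\gamma'$, let $\rho(\gamma,\gamma')$ be the total length of the steps that belong to exactly one of them.

LEMMA 4.1. *For each $a\in L$, let $\gamma_a$ be any chain to $a$. Then every labeling $g$ satisfies*

$$Q(f_L)\le A(g)+\sum_{e=(p,q)\in E}w_e\,\rho(\gamma_{g(p)},\gamma_{g(q)})+k^2\varepsilon .$$

PROOF. Fewer than $k^2$ distinct steps occur in the chains. For each such step $(B,B')$, take inequality (1) with

$$S=\{p\in P:(B,B')\text{ is a step of }\gamma_{g(p)}\},$$

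and add the results. On the left, the terms of an object $p$ telescope along $\gamma_{g(p)}$ to

$$h(f_L,p)-h(f_{\{g(p)\}},p)=h(f_L,p)-c(p,g(p)),$$

because $f_{\{g(p)\}}$ is constant. The left sides therefore add up to $Q(f_L)-A(g)$. On the right, an edge $e=(p,q)$ contributes $w_e\Delta(B)$ for precisely those steps $(B,B')$ that belong to exactly one of $\gamma_{g(p)}$ and $\gamma_{g(q)}$. □

It remains to find chains for which $\rho(\gamma_a,\gamma_b)$ is not much larger than $d(a,b)$ on average. Put the labels in a uniformly random order, and let $\sigma_r(a)$ be the first label of $B(a,r)$ in this order. For two labels $a$ and $b$, define

$$X_{ab}=\{r>0:\sigma_r(a)\ne\sigma_r(b)\}.$$

This is a finite union of bounded intervals, and we write $|X_{ab}|$ for its total length.

LEMMA 4.2. *For all labels $a$ and $b$, we have $\mathrm E\,|X_{ab}|\le H_k\,d(a,b)$.*

PROOF. Number the labels $z_1,\dots,z_k$ so that $m_j=\min(d(a,z_j),d(b,z_j))$ is nondecreasing. This numbering is fixed before the random order is drawn.

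Suppose that $r\in X_{ab}$, and let $z_j$ be the first label of $B(a,r)\cup B(b,r)$ in the random order. It lies in only one of the two balls, since otherwise $\sigma_r(a)=z_j=\sigma_r(b)$. By the triangle inequality,

$$m_j\le r<m_j+d(a,b).$$

The union also contains $z_1,\dots,z_{j-1}$, so $z_j$ precedes all of these labels.

Hence $X_{ab}$ is covered by the intervals $[m_j,m_j+d(a,b))$ for which $z_j$ comes first among $z_1,\dots,z_j$. Each interval has length $d(a,b)$, and the $j$th is used with probability $1/j$. □

LEMMA 4.3. *There is a random family $(\gamma_a)_{a\in L}$, with $\gamma_a$ a chain to $a$, such that $\mathrm E\,\rho(\gamma_a,\gamma_b)\le 72H_k\,d(a,b)$ for all labels $a$ and $b$.*

PROOF. Independently of the order, choose $\beta$ uniformly in $[1,2)$, and let $R=\{\beta2^i:i\in\mathbb Z\}$. For $r\in R$, set

$$C_r(a)=B(\sigma_r(a),3r).$$

The centers $\sigma_r(a)$ and $\sigma_{2r}(a)$ are at distance at most $r+2r$, so $C_r(a)\subseteq C_{2r}(a)$. Also, $C_r(a)=\{a\}$ for small $r$, and $C_r(a)=L$ for large $r$. The distinct sets $C_r(a)$ thus form a chain $\gamma_a$ to $a$. Its steps are the pairs $(C_{2r}(a),C_r(a))$, with $r\in R$, whose two members differ.

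Such a step has length at most $12r$. It is also a step of $\gamma_b$ unless $r$ or $2r$ lies in $X_{ab}$. The same holds with $a$ and $b$ exchanged, so

$$\rho(\gamma_a,\gamma_b)\le 2\Bigg(\sum_{r\in R:\ r\in X_{ab}}12r+\sum_{r\in R:\ 2r\in X_{ab}}12r\Bigg)=36\sum_{r\in R\cap X_{ab}}r .$$

Now fix the order, and with it $X_{ab}$. Since $\beta2^i$ is uniform in $[2^i,2^{i+1})$,

$$\mathrm E_\beta\sum_{r\in R\cap X_{ab}}r=\sum_{i\in\mathbb Z}\int_{X_{ab}\cap[2^i,2^{i+1})}\frac{r}{2^i}\,dr\le 2\,|X_{ab}|.$$

Averaging over the order and applying Lemma 4.2 completes the proof. □

THEOREM 4.4. *For every $\varepsilon>0$ and every labeling $g$, the output of the algorithm satisfies*

$$Q(f_L)\le A(g)+72H_k\,W(g)+k^2\varepsilon .$$

PROOF. Apply Lemma 4.1 to the chains of Lemma 4.3 and take expectations. The labeling $f_L$ does not depend on the chains. □

## 5. *A Polynomial-Time Algorithm*

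Theorem 4.4 calls for an $\varepsilon$ that is small relative to $Q^*$, while Lemma 3.2 calls for one that is not too small relative to the assignment costs. We meet both requirements by truncating the costs at a value $U$, which we find by doubling.

THEOREM 5.1. *Metric labeling with $k$ labels has a deterministic polynomial-time $216H_k$-approximation algorithm.*

PROOF. Let $N$ be a common denominator of the input numbers. Multiplying $w$ and $d$ by $N$, and $c$ by $N^2$, multiplies $Q$ by $N^2$. So we may assume that all data are integers.

For $U=1,2,4,\dots$, let $Q_U$ be the objective with assignment costs $\min(c(p,a),U)$, and run the algorithm of Section 3 on it with $\varepsilon=U/(2k^2)$. Stop at the first round whose output $f$ has $Q_U(f)<U$, and return $f$.

Put $\alpha=72H_k$. Truncation does not increase any cost, so Theorem 4.4, with $g$ optimal for $Q$, shows that in every round

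$$Q_U(f)\le\alpha Q^*+U/2. \tag{2}$$

We therefore continue past round $U$ only if $U\le2\alpha Q^*$. The number of rounds is thus $O(\log(2+\alpha Q^*))$, which is polynomial in the input length. By Lemma 3.2, each round uses $O(nk^6)$ minimum cuts. The networks have $n+2$ nodes and half-integer capacities of polynomial bit length, so the total time is polynomial.

In the last round $Q_U(f)<U$, so $f$ uses no truncated cost, and $Q(f)=Q_U(f)$. If $U=1$, then $Q(f)=0$ by integrality. Otherwise we continued past round $U/2$, so $U/2\le2\alpha Q^*$, and (2) gives $Q(f)\le3\alpha Q^*=216H_k\,Q^*$. □
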